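\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\bf 1}}

\title{A Short Proof of the Consensus Estimate for Event-triggered Multi-agent Systems with a Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yi, Lu and Chen on centralized event-triggered consensus over a directed graph with a spanning tree. Their triggering rules are used only through one sign condition. After the strongly connected components are rescaled, a difference of two squares turns this condition into exponential decay, at a rate that does not depend on the triggering parameters. The estimate holds as long as the trajectory is defined. It gives consensus whenever the triggering times do not accumulate, which the original statement presupposes. For strongly connected graphs we prove that they never accumulate. For reducible graphs a three-agent example shows that they can, contrary to a remark in the original paper, and we prove that an explicit minimum waiting time restores consensus from every initial state.
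\end{abstract}

\section{Introduction}
In the consensus problem, agents exchange their states along the links of a graph in order to approach a common value. Under event-triggered control the feedback is held constant, and it is refreshed only when the sampling error becomes too large. Tabuada \cite{Tab} compared this error with the size of the state, and Dimarogonas, Frazzoli and Johansson \cite{DFJ} applied the idea to consensus on undirected graphs. See \cite{NGC} for a survey.

Yi, Lu and Chen \cite{YLC} treated weighted directed graphs that have a spanning tree. Their main result, \cite[Theorem 4]{YLC}, tests the sampling error on each strongly connected component and concludes that the states and the sampled states converge to a common value. The proof first settles the strongly connected case by a differential inequality. It then proceeds by induction over the components, absorbing the influence of the earlier ones by Young's inequality. We know of no other proof of this theorem. Later work on other triggering rules \cite{Pull,LJZ,YZ} also starts from the strongly connected case and then adds components.

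In this paper, all components are handled at once. The rules of \cite{YLC} imply that a certain inner product keeps its sign between two events. The state moves on a straight line during that time, so the sign condition alone gives a contraction (Lemma \ref{lem:descent}). No induction over components and no differential inequality is needed. The same contraction bounds the inter-event times from above and gives convergence of the sampled states. The resulting Theorem \ref{thm:main} covers Theorems 1 and 4 and Corollaries 1 and 2 of \cite{YLC}, for all the parameters allowed there and also for the endpoint $\gamma=1$.

One point of the original statement needs care. Its limits as $t\to\infty$ make sense only if the triggering times do not accumulate at a finite time (Zeno behavior). Our estimate holds without this assumption, on the whole interval where the trajectory exists. For strongly connected graphs we exclude accumulation by the triangle inequality, in place of the Riccati comparison of \cite{YLC}. For reducible graphs, \cite[Remark 3]{YLC} asserts without proof that Zeno behavior is excluded too. This is false, as Section \ref{sec:ex} shows, so no proof can remove the presupposition. Theorem \ref{thm:wait} removes it by adding a waiting time to the rule.

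The ingredients have well-known sources. Shrinking the off-diagonal part of a triangular matrix by a diagonal similarity is a textbook device \cite[proof of Lemma 5.6.10]{HJ}. It amounts to weighting the Lyapunov functions of the components, as is done for two components in \cite{YZ}. Lemma \ref{lem:descent} adapts a fact from line search \cite{Cur,Saad}: a step that does not pass the minimum of a quadratic gains at least half of the decrease predicted by the initial slope. It is also known that local relative thresholds can cause Zeno behavior \cite{DSW}, and that an enforced waiting time can prevent it \cite{MT,TC}. Our contribution is the reduction of the rules of \cite{YLC} to the sign condition, the proof that results, and the correction for reducible graphs.

The rest of the paper is arranged as follows. Section 2 fixes the notation and proves one lemma on graphs. Section 3 proves the main theorem and then examines the inter-event times. Section 4 treats self-triggered control, Section 5 contains the counterexample, and Section 6 concludes.

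\section{Preliminaries}
Let $\mathcal G$ be a directed graph on $m\ge2$ agents, with weights $a_{ij}\ge0$ and $a_{ii}=0$. Agent $i$ receives from agent $j$ when $a_{ij}>0$. As in \cite{YLC}, the Laplacian $L$ has entries $L_{ij}=a_{ij}$ for $i\ne j$ and zero row sums. We assume throughout that $\mathcal G$ has a spanning tree, that is, some agent reaches all the others along directed paths.

Order the strongly connected components $\mathcal I_1,\dots,\mathcal I_K$ so that $L=[L^{k,j}]$ is block upper triangular, and write $v^k$ for the part of $v\in\R^m$ indexed by $\mathcal I_k$. For $i\in\mathcal I_k$ put $b_i=\sum_{j\notin\mathcal I_k}a_{ij}$. The numbers $b_i$ vanish on $\mathcal I_K$. Because of the spanning tree, every other component contains an $i$ with $b_i>0$.

The only outside result we use is the following form of the Perron--Frobenius theorem \cite[Chapter 8]{HJ}: the Laplacian of a strongly connected graph has a unique positive left null vector whose entries sum to one. Let $\xi^k=(\xi_i)_{i\in\mathcal I_k}$ be this vector for the subgraph induced on $\mathcal I_k$. Define
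\[
\Xi^k=\operatorname{diag}(\xi^k),\qquad A_k=-\Xi^kL^{k,k},\qquad q_k(v)=v^\top A_kv,
\]
and let $\lambda_k$ be the smallest positive eigenvalue of $(A_k+A_k^\top)/2$. If $\mathcal I_K$ is a single agent, then $A_K=0$ and that agent never moves. In this case $\lambda_K$ is not defined, and statements and tests involving it are omitted.

\begin{lemma}\label{lem:form}
The form $q_k$ is positive definite for $k<K$. The form $q_K$ is nonnegative and vanishes exactly on the constant vectors. Moreover,
\begin{equation}\label{eq:A}
\|A_k^\top v\|^2\le\frac{\|A_k\|^2}{\lambda_k}\,q_k(v)\qquad\text{for all }k\text{ and }v.
\end{equation}
\end{lemma}
\begin{proof}
Write $v_i(v_i-v_j)=\frac12(v_i-v_j)^2+\frac12(v_i^2-v_j^2)$. The choice of $\xi^k$ gives $\sum_{i,j\in\mathcal I_k}\xi_ia_{ij}(v_i^2-v_j^2)=0$, so
\[
q_k(v)=\frac12\sum_{i,j\in\mathcal I_k}\xi_ia_{ij}(v_i-v_j)^2+\sum_{i\in\mathcal I_k}\xi_ib_iv_i^2 .
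\]
The first sum vanishes exactly for constant $v$, which proves the first two claims. The Rayleigh bound $\lambda_k\|v\|^2\le q_k(v)$ now gives (\ref{eq:A}) for $k<K$, and for $k=K$ when $v\perp\one$. Since $A_K^\top\one=0$, adding a constant vector to $v$ changes neither side when $k=K$.
\end{proof}

\noindent{\bf Notations}: $\one$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm or its operator norm. With $\Xi=\operatorname{diag}(\Xi^1,\dots,\Xi^K)$ we set $\langle u,v\rangle=u^\top\Xi v$, and $|\cdot|$ is the corresponding norm or operator norm. In \cite{YLC}, the numbers $\lambda_k$ and $\|A_k\|^2$ are written $\rho_2(-Q^k)$ and $\rho(\hat Q^k)$.

\section{Event-triggered control}
Given triggering times $0=t_0\le t_1\le\cdots$, the system is
\begin{equation}\label{eq:sys}
\dot x(t)=Lx(t_l),\qquad t\in[t_l,t_{l+1}).
\end{equation}
Its solution is defined on $[0,T)$, where $T=\sup_lt_l$. We allow $t_{l+1}=\infty$, in which case the sequence stops and $T=\infty$. Put
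\[
\nu=(\xi^K)^\top x^K(0),\qquad y(t)=x(t)-\nu\one,\qquad \Delta x(t)=x(t_l)-x(t).
\]
Since $L\one=0$ and $(\xi^K)^\top L^{K,K}=0$, we have $\dot y=Ly(t_l)$, and $y$ stays in the subspace $W=\{v:(\xi^K)^\top v^K=0\}$.

Fix $\gamma\in(0,1]$ and $0<a^k<2\lambda_k/\|A_k\|^2$. The tests in Theorem 4 and Corollary 2 of \cite{YLC} are, respectively,
\begin{gather}
\|\Delta x^k\|^2\le\psi_k\,q_k(y^k),\qquad \psi_k=2\gamma a^k\Big(1-\frac{a^k\|A_k\|^2}{2\lambda_k}\Big),\tag{A}\\
\big|(y^k)^\top A_k\Delta x^k\big|\le\gamma\, q_k(y^k).\tag{B}
\end{gather}
Choose one of them and evaluate it along $x(t)=x(t_l)+(t-t_l)Lx(t_l)$. The triggering rule is $t_{l+1}=\omega_{l+1}$, where
\begin{equation}\label{eq:rule}
\omega_{l+1}=\sup\{\tau\ge t_l:\ \text{the test holds for all $k$ and all }t\in[t_l,\tau]\}.
\end{equation}
For $K=1$ these are the rules of Theorem 1 and Corollary 1 of \cite{YLC}.

\subsection{Topology with a spanning tree}
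Let $L_0=\operatorname{diag}(L^{1,1},\dots,L^{K,K})$. By Lemma \ref{lem:form}, the form $-\langle v,L_0v\rangle=\sum_kq_k(v^k)$ is positive definite on $W$. Let $3c>0$ be its minimum on the unit sphere of $W$, so that
\begin{equation}\label{eq:c}
\langle v,L_0v\rangle\le-3c|v|^2,\qquad v\in W.
\end{equation}
Now rescale the components by setting $z^k=\varepsilon^{K-k}y^k$. Then $z\in W$, and on $[t_l,t_{l+1})$
\begin{equation}\label{eq:z}
z(t)=z(t_l)+(t-t_l)(L_0+N)z(t_l),
\end{equation}
where the only nonzero blocks of $N$ are $\varepsilon^{j-k}L^{k,j}$ with $j>k$. Fix $\varepsilon>0$ so small that $|N|\le c$. Everything follows from the next lemma.

\begin{lemma}\label{lem:descent}
Suppose that the triggering times, however they are chosen, satisfy
\begin{equation}\label{eq:sign}
\langle z(t),L_0z(t_l)\rangle\le0\qquad\text{for all $l$ and all }t\in[t_l,t_{l+1}).
\end{equation}
Then $t_{l+1}-t_l\le1/c$ unless $x(t_l)=\nu\one$, and for $t\in[t_l,t_{l+1})$
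\begin{equation}\label{eq:est}
\|x(t)-\nu\one\|+\|x(t_l)-\nu\one\|\le Ce^{-ct/2}\|x(0)-\nu\one\|,
\end{equation}
where $C$, like $c$, depends only on $L$.
\end{lemma}
\begin{proof}
Write $z=z(t)$, $\hat z=z(t_l)$ and $s=t-t_l$. If $\hat z=0$, the state stays at $\nu\one$ from then on, so assume $\hat z\neq0$. By (\ref{eq:z}), (\ref{eq:c}) and (\ref{eq:sign}),
\[
|z|^2-|\hat z|^2=s\,\langle z+\hat z,(L_0+N)\hat z\rangle\le s\big(-3c|\hat z|^2+c(|z|+|\hat z|)|\hat z|\big).
\]
For the ratio $r=|z|/|\hat z|$ this reads
\[
r^2-1\le cs\,(r-2).
\]
The continuous function $r$ starts at $1$, and by this inequality it never equals $2$. So $r<2$. The inequality then gives $r\le1$, and using it once more,
\[
r^2\le1-cs\le e^{-cs}.
\]
In particular $s\le1/c$. Multiplying over the preceding intervals, we obtain
\[
|z(t)|^2\le|z(t_l)|^2\le e^{-ct_l}|z(0)|^2\le e^{1-ct}|z(0)|^2 .
\]
This is (\ref{eq:est}), because $|z|$ and $\|y\|$ are equivalent norms.
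\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $\mathcal G$ has a spanning tree, and let $t_{l+1}=\omega_{l+1}$ with test {\rm(A)} or {\rm(B)}. Then (\ref{eq:est}) holds on all of $[0,T)$, and $t_{l+1}-t_l\le1/c$ unless $x(t_l)=\nu\one$. Hence, whenever the trajectory is defined for all $t\ge0$, the state $x(t)$ and its latest sample both converge exponentially to $\nu\one$.
\end{theorem}
\begin{proof}
Put $\theta=a^k\|A_k\|^2/\lambda_k$. Under (A), the Cauchy--Schwarz inequality and (\ref{eq:A}) give
\begin{equation}\label{eq:CS}
\big|(y^k)^\top A_k\Delta x^k\big|^2\le\gamma\theta(2-\theta)\,q_k(y^k)^2\le q_k(y^k)^2 .
\end{equation}
So under either test $|(y^k)^\top A_k\Delta x^k|\le q_k(y^k)$. As $y^k(t_l)=y^k+\Delta x^k$,
\[
\langle z(t),L_0z(t_l)\rangle=-\sum_k\varepsilon^{2(K-k)}\Big(q_k(y^k)+(y^k)^\top A_k\Delta x^k\Big)\le0,
\]
and Lemma \ref{lem:descent} applies.
\end{proof}

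\begin{remark}
The proof is unchanged if each component has its own $\gamma$. The constants $c$ and $C$ do not depend on $\gamma$ or $a^k$, whereas the rate derived in \cite{YLC} tends to zero as $\gamma\to1$. That rate can still be read off when $K=1$. Since $\sqrt{\gamma\theta(2-\theta)}\le\theta/2+\gamma(1-\theta/2)$, inequality (\ref{eq:CS}) gives $\frac{d}{dt}\frac12|y|^2\le-(1-\gamma)(1-\theta/2)\,q_1(y)$, which is the bound used there.
\end{remark}

\subsection{Asymmetric and irreducible topology}
It remains to decide when $T=\infty$. First let $K=1$, and drop the index $k$. The following bound has the same form as the one in \cite{DFJ} for undirected graphs.

\begin{theorem}\label{thm:irr}
Suppose that $\mathcal G$ is strongly connected, and let $t_{l+1}=\omega_{l+1}$. Put $\eta=\sqrt{\psi\lambda}$ for test {\rm(A)} and $\eta=\gamma\lambda/\|A\|$ for test {\rm(B)}. Then
\[
t_{l+1}-t_l\ge\tau_0:=\frac{\eta}{(1+\eta)\|L\|}.
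\]
Hence $T=\infty$, and the state and its latest sample converge exponentially to $\nu\one$ from every initial state.
\end{theorem}
\begin{proof}
Projecting $y$ onto $\one^\perp$ gives $\|Ly\|\le\|L\|\sqrt{q(y)/\lambda}$. With $s=t-t_l$ we have $\Delta x=-sL(y+\Delta x)$, so
\[
\|\Delta x\|\le s\|L\|\big(\sqrt{q(y)/\lambda}+\|\Delta x\|\big).
\]
For $s\le\tau_0$ this yields $\|\Delta x\|\le\eta\sqrt{q(y)/\lambda}$. With the first value of $\eta$ this is (A). With the second it implies (B), by (\ref{eq:A}). Convergence follows from Theorem \ref{thm:main}.
\end{proof}

\subsection{Asymmetric and reducible topology}
For $K\ge2$ the rule (\ref{eq:rule}) can give $T<\infty$, as Section \ref{sec:ex} shows. However, condition (\ref{eq:sign}) always holds for a fixed time after an event. Indeed, with $\hat z=z(t_l)$ and $s=t-t_l$, relations (\ref{eq:c}) and (\ref{eq:z}) give
\begin{equation}\label{eq:lin}
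\langle z(t),L_0\hat z\rangle=\langle\hat z,L_0\hat z\rangle+s\langle(L_0+N)\hat z,L_0\hat z\rangle\le-3c\Big(1-\frac{s}{\tau_*}\Big)|\hat z|^2,
\end{equation}
where
\[
\tau_*=\frac{3c}{|L_0|(|L_0|+c)}.
\]
So it is safe to wait.

\begin{theorem}\label{thm:wait}
Suppose that $\mathcal G$ has a spanning tree. Fix $0<\tau\le\tau_*$ and let $t_{l+1}=\max\{t_l+\tau,\ \omega_{l+1}\}$, with test {\rm(A)} or {\rm(B)}. Then $T=\infty$ and (\ref{eq:est}) holds. Hence the state and its latest sample converge exponentially to $\nu\one$ from every initial state.
\end{theorem}
\begin{proof}
Clearly $T=\infty$. Condition (\ref{eq:sign}) holds for $t\le t_l+\tau$ by (\ref{eq:lin}), and for $t<\omega_{l+1}$ by the proof of Theorem \ref{thm:main}. Apply Lemma \ref{lem:descent}.
\end{proof}

\section{Self-triggered control}
A self-triggered rule computes $t_{l+1}$ from $x(t_l)$ alone. Theorems 5 and 7 of \cite{YLC} do this by solving test (A) in advance. They produce the times (\ref{eq:rule}), so the results above apply to them, and so does the example below.

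One can also solve (\ref{eq:sign}) directly, since it is linear in $t$. For $\hat z=z(t_l)\ne0$ put
\[
h_l=\frac{-\langle\hat z,L_0\hat z\rangle}{\langle(L_0+N)\hat z,L_0\hat z\rangle},
\]
and put $h_l=\infty$ if $\hat z=0$.

\begin{corollary}
Suppose that $\mathcal G$ has a spanning tree. Fix $\gamma\in(0,1]$ and let $t_{l+1}=t_l+\gamma h_l$. Then $t_{l+1}-t_l\ge\gamma\tau_*$, and (\ref{eq:est}) holds for all $t\ge0$.
\end{corollary}
\begin{proof}
Let $\hat z\ne0$. By (\ref{eq:c}) we have $|L_0\hat z|\ge3c|\hat z|$, so the denominator of $h_l$ is at least $|L_0\hat z|(|L_0\hat z|-c|\hat z|)>0$. By (\ref{eq:lin}), the inequality in (\ref{eq:sign}) holds exactly for $s\le h_l$, and $h_l\ge\tau_*$. Apply Lemma \ref{lem:descent}.
\end{proof}

For $K=1$ and $\gamma<1$, this is the longest step allowed in \cite[Theorem 6]{YLC}.

\section{Example}\label{sec:ex}
We show that the hypothesis $T=\infty$ in the last sentence of Theorem \ref{thm:main} cannot be dropped. Take
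\[
L=\left[\begin{array}{rrr}-2&2&0\\0&-1&1\\0&1&-1\end{array}\right],\qquad \mathcal I_1=\{1\},\quad\mathcal I_2=\{2,3\}.
\]
Then $\nu=(x_2(0)+x_3(0))/2$ and $y=(u,p,-p)^\top$. Assume $u(0)<0<p(0)$, which describes an open set of initial states. Use the rule $t_{l+1}=\omega_{l+1}$ with either test and any admissible parameters.

Write $\hat u=u(t_l)$, $\hat p=p(t_l)$ and $s=t-t_l$. By the proof of Theorem \ref{thm:main}, between events we have
\[
|u|\,|\hat u-u|\le u^2,\qquad |p|\,|\hat p-p|\le p^2 .
\]
The first inequality forbids $0<|u|<|\hat u|/2$. By continuity, $u$ keeps its sign and $|u|\ge|\hat u|/2$ on $[t_l,t_{l+1}]$. The same holds for $p$. Thus $u<0<p$ at all times.

On the other hand, (\ref{eq:sys}) gives $p=(1-2s)\hat p$ and $u=(1-2s)\hat u+2s\hat p$. Therefore $1-2s\ge1/2$, and
\[
\frac up=\frac{\hat u}{\hat p}+\frac{2s}{1-2s}\ge\frac{\hat u}{\hat p}+2s .
\]
Summing over the intervals gives $0>u(t_l)/p(t_l)\ge u(0)/p(0)+2t_l$ for every $l$. Hence
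\[
T\le\frac{|u(0)|}{2p(0)}<\infty .
\]
For instance, $x(0)=(-1,1,-1)^\top$ gives $T\le1/2$.

Consensus is not reached at time $T$ either. The factors of $p(t_l)=p(0)\prod_{i<l}\big(1-2(t_{i+1}-t_i)\big)$ are at least $1/2$ and the step lengths are summable, so $p(t_l)$ has a positive limit. The cause of the failure is that agent 1 has to cross the value $\nu$, and its test does not let it.

For this graph $c=2/3$ and $|L_0|=2$. By Theorem \ref{thm:wait}, any waiting time $0<\tau\le3/8$ restores consensus.

\section{Conclusion}
On a graph with a spanning tree, the event-triggered rules of \cite{YLC} imply the sign condition (\ref{eq:sign}). This condition gives an exponential estimate wherever the trajectory is defined, and hence consensus whenever the triggering times do not accumulate. They never accumulate on a strongly connected graph. On a reducible graph they may, and a waiting time of at most $\tau_*$ prevents this while preserving the estimate. The argument relies on all agents sampling at the same instants, and we make no claim about distributed rules with asynchronous events.

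\end{document}
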